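# Learning When to Trust Experts with Convex Competency Regions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the competency model of Helmbold, Kwek and Pitt, each of $k$ experts is reliable on an unknown region, and the regions cover the instance space. They show how to learn when the regions are intervals of a line. We ask what happens when the regions are arbitrary convex subsets of the grid $\{0,\dots,d-1\}^n$. A single convex set in the plane already requires a number of mistakes exponential in $\log d$. We show that the competency class of convex sets is nevertheless efficiently learnable in every fixed dimension, because convex sets that cover the grid can always be shrunk to simple ones that still cover it.

When the regions also cover the space between the grid points, we determine the optimal mistake bound. For $k\ge 8n$ and $d\ge k^4$ it is $\Theta(\eta+k^n\log d)$, where $\eta$ is the incompetence of the pool. A polynomial time learner attains this bound if $\eta=O(\log d)$ or $n\le3$. Disjoint regions cost only $O(\eta+k^2\log d)$ mistakes. Thus competency classes and competency structures, which are equivalent on the line, are not equivalent in dimension three or more.

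## 1 Introduction

### 1.1 The Difficulty of Learning the Regions One at a Time

Helmbold, Kwek and Pitt [HKP97] study prediction with a pool of experts in which no expert is good everywhere, but every instance has some good expert. They give algorithms for regions of expertise described by intervals, disjunctions and decision lists. Each of these is learnable as an ordinary concept class, and each algorithm adapts a learner for that class.

The later theory of *specialists* [Blu97, FSSW97] gives a general method. A specialist is a predictor that may abstain, such as an expert paired with a guess at its region. It is *awake* when it predicts. In Blum's algorithm the learner follows the weighted majority of the awake specialists. After a mistake, it multiplies the weights of those that were wrong by $1/2$ and of those that were right by $3/2$. We use the following form of its guarantee. Logarithms are to base 2.

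**Theorem 1.** (after [Blu97]) *Let the initial weights $\pi(\sigma)$ sum to at most one. Suppose that on every trial at least one of $\sigma_1,\dots,\sigma_s$ is awake, and that on the trials where the learner errs these specialists make at most $\eta'$ wrong predictions in total. Then the learner makes at most $3\eta'+2\sum_a\log(1/\pi(\sigma_a))$ mistakes.*

**Proof:** The total weight never increases. If $\sigma_a$ is promoted $u_a$ times and demoted $v_a$ times, then $\pi(\sigma_a)(3/2)^{u_a}2^{-v_a}\le1$. Hence $u_a\le2v_a+2\log(1/\pi(\sigma_a))$. The number of mistakes is at most $\sum_a(u_a+v_a)$. $\square$

This method also needs regions with short descriptions. The natural analogue of an interval in higher dimensions is a convex set, and convex sets do not have them. Every subset of the points $(t,t^2)$, $0\le t<\sqrt d$, is cut out by its own convex hull. Learning one convex subset of the $d\times d$ grid therefore takes at least $\sqrt d$ mistakes, although an instance has only about $2\log d$ bits. Two constant experts with convex regions give the same lower bound, if their regions need cover only the instances that are presented.

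The definition in [HKP97], however, requires the regions to cover the whole instance space. We ask whether this requirement alone makes convex regions learnable, and at what cost.

### 1.2 The Competency Model with Convex Regions

The instance space is $\mathcal X=\{0,\dots,d-1\}^n$ with $d\ge2$. The target $f$ and the experts $E_1,\dots,E_k$ are arbitrary boolean functions on $\mathcal X$. On each trial the learner sees $x$ and $E_1(x),\dots,E_k(x)$, predicts, and is then told $f(x)$. As in [HKP97], our learners store their counterexamples in a table, so no instance causes two mistakes.

A set $c\subseteq\mathcal X$ is *convex* if $c=\mathcal X\cap\operatorname{conv}c$. A *convex covering* is a list $\langle c_1,\dots,c_k\rangle$ of convex sets, possibly empty, whose union is $\mathcal X$. Its *incompetence* is

$$\sum_{i=1}^k|\{x\in c_i:E_i(x)\ne f(x)\}|.$$

The learner is promised only that some covering of a given kind has incompetence at most $\eta$. It is not told $\eta$. We consider three kinds.

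**Competency Class:** All convex coverings are allowed.

**Solid Coverings:** Here $c_i=\mathcal X\cap C_i$, where $C_1,\dots,C_k\subseteq\mathbb R^n$ are closed convex sets covering the box $[0,d-1]^n$. This is the case in which the grid merely records a continuous quantity to finite precision. When $n=1$, every convex covering is solid.

**Competency Structure:** The convex sets $c_i$ partition $\mathcal X$.

Learning is *efficient* if both the number of mistakes and the time per trial are polynomial in $k$, $\eta$ and $\log d$. The descriptions of the regions may be exponentially long, and we do not allow our bounds to depend on them. We avoid that dependence by means of the following immediate fact.

**Property 2.** [HKP97] *Shrinking the regions of a covering cannot increase its incompetence.* $\square$

The dimension $n$ is fixed, and constants in asymptotic notation may depend on it. We write

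$$\alpha=\min(2^n-1,\ n^2+n),\qquad\beta=\max(1,\lfloor n/2\rfloor).$$

### 1.3 Organization of This Paper

Section 2 shows that the competency class of convex sets is efficiently learnable. The algorithm combines Theorem 1 with implicitly maintained weights, an idea of Maass and Warmuth [MW98]. Concepts built from few halfspaces have long been known to be learnable in fixed dimension [BBK97]. The new step is to shrink an arbitrary convex covering to one with polynomially many vertices. For this we adapt the reflection argument used for integer hulls of polyhedra by Hayes and Larman [HL83] and Cook et al. [CHKM92]. Integer points outside several convex sets are also studied by Hildebrand and Göß [HG24], under an assumption on how the boundaries meet.

Section 3 proves the sharper bound for solid coverings. Hoffman [Hof69] showed that closed convex sets covering a polytope can be replaced by polytopes. We show that $O(k^n)$ simplices suffice in all. The closest quantitative results we know bound the number of holes in a union of convex sets [Kov88, LM09, KP25], and our use of the nerve is in the spirit of [LM09].

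Section 4 gives a matching lower bound. It starts from the usual grid of slabs with about $k^n$ holes, and hides an independent threshold in every hole using only $O(k)$ further experts. It also shows that the dimension cannot be allowed to grow freely.

Section 5 treats the competency structure by separating the regions in pairs, as Alon and Smorodinsky [AS26] do for disjoint unions of convex sets. Our hulls may cross between grid points, so one hyperplane per pair is not enough. Section 6 lists the gaps that remain.

We use the following published results.

- **Weighted majority** [LW94]. If one of $N$ predictors makes at most $\eta$ mistakes, the weighted majority algorithm makes $O(\eta+\log N)$. Only trials on which the algorithm errs need be counted in $\eta$.
- **Doignon's theorem** [Doi73]. If finitely many convex sets in $\mathbb R^n$ have no common integer point, then some $2^n$ or fewer have none.
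- **Helly's theorem with volumes** [BKP84]. If finitely many compact convex sets in $\mathbb R^n$ have an intersection of volume $V>0$, then some $2n$ or fewer have an intersection of volume $O(V)$.
- **Flatness** (see [KL88]). If a compact convex set in $\mathbb R^n$ has no integer point, then $a\cdot x$ varies over it by $O(1)$ for some nonzero $a\in\mathbb Z^n$.
- **The nerve theorem** (see [BKRR23]). A finite union of compact convex sets is homotopy equivalent to their *nerve*, the simplicial complex of subfamilies with a common point.
- **The upper bound theorem** [McM70]. We need the standard consequence that a polytope with $t$ vertices in $\mathbb R^n$ has a triangulation with $O(t^\beta)$ simplices, counting those of all dimensions.

## 2 Learning the Competency Class of Convex Sets

A *cell* is the intersection of $\mathcal X$ with at most $2n+1$ open or closed halfspaces. The grid points of any closed or relatively open simplex form a cell, whatever the dimension of the simplex.

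Our learner runs the algorithm of Theorem 1 with one specialist $(i,R)$ for every expert $E_i$ and every cell $R$. This specialist repeats the prediction of $E_i$ on $R$ and abstains elsewhere. To define the initial weights, draw $(w_0,w)$ uniformly from $[-1,1]^{n+1}$ and form the set $\{x\in\mathcal X:w_0+w\cdot x>0\}$. The weight of $(i,R)$ is $1/k$ times the probability that $2n+1$ independent sets of this kind have intersection $R$.

**Lemma 3.** *Suppose cells $R_1,\dots,R_s$ cover $\mathcal X$ and are assigned to experts $E_{i_1},\dots,E_{i_s}$. Let*

$$\eta'=\sum_{a=1}^s|\{x\in R_a:E_{i_a}(x)\ne f(x)\}|.$$

*Then the learner makes at most $3\eta'+O(s\log(kd))$ mistakes. It is deterministic, and its time per trial is polynomial in $k$, $\log d$ and the number $r$ of mistakes so far.*

**Proof:** Let $T$ be the set of grid points in a halfspace. The system requiring $w_0+w\cdot x\ge1$ on $T$ and $w_0+w\cdot x\le-1$ on $\mathcal X\setminus T$ is feasible. Since $\mathcal X$ affinely spans $\mathbb R^n$, its solution set has a vertex. By Cramer's rule, the coordinates of this vertex are at most $B=(n+1)!\,d^n$ in absolute value.

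Changing each coordinate by less than $1/(nd)$ preserves all signs on $\mathcal X$. After scaling by $1/(B+1)$, we see that $T$ is drawn with probability at least $(nd(B+1))^{-(n+1)}$. Every cell therefore has probability at least $d^{-O(1)}$, and in particular there are $d^{O(1)}$ cells. Since no instance causes two mistakes, Theorem 1 gives the mistake bound.

For the running time, consider the $r$ stored instances and the current one. They define $r+1$ hyperplanes in the parameter cube, which cut it into $O((r+1)^{n+1})$ rational polytopes. In fixed dimension we can list these and compute their exact volumes in polynomial time. An index $i$ together with a $(2n+1)$-tuple of these polytopes determines whether the corresponding specialists are awake, what they predict, and how often they have been promoted and demoted. The two votes are obtained by summing over all indices and tuples. $\square$

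It remains to show that few cells suffice. Given a family $\mathcal F$ of convex sets, call $v\in\mathbb Z^n$ *isolated* if it is the only integer point in the intersection of some subfamily.

**Lemma 4.** *A family of $N\ge1$ compact convex sets in $\mathbb R^n$ isolates $O(N^\alpha)$ points.*

**Proof:** Take a subfamily isolating $v$, and add to it the convex set of points lexicographically smaller than $v$. No integer point lies in all these sets, so by Doignon's theorem the same holds for some $2^n$ or fewer of them. The added set must be among these, since the others contain $v$. Thus $v$ is the lexicographically least integer point in the intersection of at most $2^n-1$ members of $\mathcal F$. This gives the bound $O(N^{2^n-1})$.

We prove the bound $O(N^{n^2+n})$ by induction on $n$, the case $n=0$ being trivial. Thicken the sets slightly without adding integer points. The intersection $K$ that isolates $v$ then has positive volume. By Helly's theorem with volumes, at most $2n$ of the sets have an intersection $K'\supseteq K$ with $\operatorname{vol}K'=O(\operatorname{vol}K)$.

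The set $K$ misses a coset of $2\mathbb Z^n$. By flatness, $a\cdot x$ varies by $O(1)$ over $K$ for some nonzero integer vector $a$. Let $w$ and $w'$ be the widths of $K$ and $K'$ in direction $a$, and let $\sigma$ be the largest $(n-1)$-volume of a section of $K'$ perpendicular to $a$. Then $\operatorname{vol}K\le\sigma w$ and $\operatorname{vol}K'\ge\sigma w'/n$, so $w'=O(w)$.

Hence the integer points of $K'$ lie on $O(1)$ hyperplanes, in each of which the integer points form a copy of $\mathbb Z^{n-1}$. Fix such hyperplanes once for each of the $O(N^{2n})$ sets $K'$ that arise. Every isolated point lies in one of them and is isolated there by the sections of $\mathcal F$. By induction each hyperplane contains $O(N^{n^2-n})$ such points. $\square$

**Lemma 5.** *For every convex covering $\langle c_1,\dots,c_k\rangle$ there is a convex covering $\langle c'_1,\dots,c'_k\rangle$ with $c'_i\subseteq c_i$ such that the polytopes $P_i=\operatorname{conv}c'_i$ have $O((k\log d)^\alpha)$ vertices in total.*

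**Proof:** Among convex coverings with $c'_i\subseteq c_i$, choose one minimizing $\sum_i|c'_i|$. Let $W_i$ be the vertex set of $P_i$. Deleting a vertex from $c'_i$ leaves a convex set. By minimality, then, no point of $W_i$ belongs to any other $c'_j$.

The *obstacles for $i$* are the nonempty sets among the following:

- the polytopes $P_j$ with $j\ne i$;
- the polytope $\operatorname{conv}(c'_i\setminus W_i)$;
- the $2n$ halfspaces $x_l\le-1$ and $x_l\ge d$.

The integer points lying in no obstacle for $i$ are exactly those of $W_i$. Over all $i$, there are at most $2k+2n$ obstacles.

Let $v\in W_i$, let $A$ be an obstacle for $i$, and put $\delta_A=\operatorname{dist}(v,A)$. We first check that

$$(nd)^{-n}\le\delta_A\le nd.\tag{1}$$

Only the lower bound for a polytope $A$ needs proof. The point of $A$ nearest to $v$ lies in the relative interior of a simplex with vertices $z_0,\dots,z_r\in A\cap\mathcal X$. It is therefore the projection of $v$ on the affine hull of that simplex, and $r<n$. So $\delta_A$ is the volume of the parallelepiped spanned by $z_1-z_0,\dots,z_r-z_0,v-z_0$, divided by the volume of its base. The first volume is the square root of a positive integer, and the second is at most $(nd)^r$. This proves (1).

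Round $\delta_A$ up to an integer power $\rho_A$ of $3/2$, so that $\delta_A\le\rho_A<\frac32\delta_A$. We claim that $v$ is the only integer point $z$ satisfying $\operatorname{dist}(z,A)\le\rho_A$ for every obstacle $A$ for $i$.

Suppose $z\ne v$ is another. For $t=1,2$ put $y_t=v+t(v-z)$, so that $v=(y_t+tz)/(1+t)$. Distance from $A$ is a convex function, and hence

$$\operatorname{dist}(y_t,A)\ \ge\ (1+t)\delta_A-t\operatorname{dist}(z,A)\ >\ (1-t/2)\delta_A\ \ge\ 0.$$

The integer points $y_1$ and $y_2$ thus avoid every obstacle for $i$, and so belong to $W_i$. But $y_1$ is the midpoint of $v$ and $y_2$, so it is not a vertex of $P_i$. This contradiction proves the claim.

By (1), only $O(k\log d)$ different sets $\{z\in[0,d-1]^n:\operatorname{dist}(z,A)\le\rho_A\}$ arise as $i$, $v$ and $A$ vary. They are compact and convex, and by the claim they isolate every point of every $W_i$. The $W_i$ are disjoint, so Lemma 4 completes the proof. $\square$

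Now triangulate each $P_i$ and assign the relative interiors of its simplices to $E_i$. This gives $O((k\log d)^{\alpha\beta})$ cells covering $\mathcal X$. The cells assigned to $E_i$ partition $c'_i$, so $\eta'\le\eta$ by Property 2. Lemma 3 yields the following theorem.

**Theorem 6.** *For every fixed $n$, the competency class of convex subsets of $\{0,\dots,d-1\}^n$ is efficiently learnable. If some convex covering has incompetence at most $\eta$, the learner makes at most*

$$3\eta+O\big((k\log d)^{\alpha\beta}\log(kd)\big)$$

*mistakes.* $\square$

## 3 Learning Solid Coverings

For solid coverings, topology gives a much smaller set of cells, whose number does not depend on $d$.

**Lemma 7.** *If $k$ closed convex sets cover an $n$-dimensional simplex $\Delta$, then $\Delta$ is covered by at most $(n+1)!\binom{k+n+1}{n}$ simplices, each contained in one of the sets.*

**Proof:** Let $A_1,\dots,A_k$ be the intersections of the sets with $\Delta$, and let $A_{k+1},\dots,A_{k+n+1}$ be the facets of $\Delta$. Let $\mathcal N$ be the nerve of this family. The union is $\Delta$, so by the nerve theorem the reduced homology of $\mathcal N$ over $\mathbb Z_2$ vanishes.

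Put $T=\{k+1,\dots,k+n+1\}$. All proper subsets of $T$ are faces of $\mathcal N$, so its $n$-element subsets form a reduced $(n-1)$-cycle $\partial T$ in $\mathcal N$. Choose a smallest set $\Gamma$ of $n$-dimensional faces with $\partial\Gamma=\partial T$. The boundaries of the faces in $\Gamma$ are linearly independent, since otherwise we could discard a subset with boundary zero. They lie in the space of $(n-1)$-chains, and therefore

$$|\Gamma|\le\binom{k+n+1}{n}.$$

For each nonempty face $S$ of $\mathcal N$, pick a point $p_S\in\bigcap_{j\in S}A_j$. When $S\subset T$ this intersection is a face of $\Delta$, and we pick its barycenter. Let $\phi:\mathcal N\to\Delta$ send the barycenter of $S$ to $p_S$ and be affine on each simplex of the barycentric subdivision.

Each face in $\Gamma$ is subdivided into $(n+1)!$ simplices, one for each chain $\{j\}=S_0\subset S_1\subset\dots\subset S_n$. The image of such a simplex is $\operatorname{conv}(p_{S_0},\dots,p_{S_n})$, which lies in $A_j$.

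We show that these images cover $\Delta$. The nonempty proper subsets of $T$ correspond to the nonempty proper faces of $\Delta$, with inclusion reversed. Thus $\phi$ maps the subdivision of $\partial T$ isomorphically onto the barycentric subdivision of $\partial\Delta$. The image of $\Gamma$ is then a chain whose boundary is the fundamental cycle of the sphere $\partial\Delta$. If it missed an interior point, radial projection from that point would make this cycle a boundary within the sphere, which is impossible. The union of the images is closed, so it is all of $\Delta$.

The images of dimension less than $n$ are nowhere dense, so the remaining ones still cover $\Delta$. None of those lies in a facet. Each therefore lies in one of $A_1,\dots,A_k$. $\square$

**Theorem 8.** *Suppose some solid covering has incompetence at most $\eta$.*

- a) *The learner of Section 2 makes $O(k^n(\eta+\log(kd)))$ mistakes.*
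- b) *The same learner makes at most $3\eta+O(k^{n\beta}\log(kd))$ mistakes.*
- c) *A learner with unrestricted running time can make $O(\eta+k^n\log(kd))$ mistakes.*

**Proof:** Cut the box into $n!$ simplices and apply Lemma 7 to each. We obtain $s=O(k^n)$ simplices covering the box. Assign each to an expert $E_i$ whose set $C_i$ contains it.

Each simplex contains at most $\eta$ errors of its expert. Thus $\eta'\le s\eta$, and Lemma 3 gives (a).

For (b), take the convex hull of the simplices assigned to $E_i$. It lies in $C_i$, and these hulls have $O(k^n)$ vertices in total. Triangulating them as in Section 2 gives $O(k^{n\beta})$ cells with $\eta'\le\eta$.

For (c), regard any list of $s$ specialists as a predictor that follows the first awake member, and predicts 0 if there is none. There are $(kd)^{O(s)}$ lists, and the one given by our simplices errs on at most $\eta$ instances. Run the weighted majority algorithm on all the lists. $\square$

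## 4 Lower Bound for Learning Convex Regions

The constants in this section are explicit, and $n$ need not be fixed. Assume $k\ge8n$ and $d\ge2k^3$. Let $L$ be the largest power of two not exceeding $d/k^3$, and put

$$m=\lfloor k/(8n)\rfloor,\qquad Q=16nL,\qquad M=8nQm^2,\qquad g(j)=Mj+Qj^2.$$

For $u\in\{0,\dots,m-1\}^n$ define a point and a segment by

$$b_u=(g(u_1),\dots,g(u_n)),\qquad I_u=\{b_u+te_1:0\le t\le L\},$$

where $e_1$ is the first unit vector. The segments are disjoint. All their coordinates are nonnegative and less than $Mm=128n^2m^3L\le d$. The *test points* $b_u+te_1$, for $t=1,\dots,L-1$, therefore lie in $\mathcal X$.

Choose arbitrary thresholds $\theta_u\in\{\frac12,\frac32,\dots,L-\frac12\}$. Let $I_u^0$ be the part of $I_u$ with $t\le\theta_u$, and $I_u^1$ the part with $t\ge\theta_u$. We collect these pieces along two families of slightly curved layers. Put

$$a^0=(-4n,1,\dots,1),\qquad a^1=(1,1,\dots,1),\qquad P^y_c=\operatorname{conv}\bigcup_{u:\ a^y\cdot u=c}I^y_u.$$

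The next lemma says that taking convex hulls disturbs none of the thresholds.

**Lemma 9.** *The set $P^y_c\cap I_u$ equals $I^y_u$ if $a^y\cdot u=c$, and is empty otherwise.*

**Proof:** Write $a=a^y$. For any $x=b_v+te_1\in I_v$,

$$|a\cdot x-M(a\cdot v)|=\Big|Q\sum_la_lv_l^2+a_1t\Big|\le4nQ(m-1)^2+4nL<M/2.$$

Hence $|a\cdot x-Mc|<M/2$ throughout $P^y_c$, and $P^y_c$ misses $I_u$ whenever $a\cdot u\ne c$.

Now suppose $a\cdot u=c$. Define $\lambda\in\mathbb R^n$ by $\lambda_l=a_l/(M+2Qu_l)$. The denominators lie between $M$ and $2M$. Let $v\ne u$ also satisfy $a\cdot v=c$, and put $\delta=v-u$. Since $g(v_l)-g(u_l)=(M+2Qu_l)\delta_l+Q\delta_l^2$ and $a\cdot\delta=0$, we have

$$\lambda\cdot(b_v-b_u)=Q\sum_l\frac{a_l\delta_l^2}{M+2Qu_l}.\tag{2}$$

Let $S=\sum_{l\ge2}\delta_l^2$. We have $S\ge1$, because $\delta\ne0$, $a\cdot\delta=0$ and $a_1\ne0$. The terms of (2) with $l\ge2$ contribute at least $QS/(2M)$. If $y=1$, the first term is nonnegative. If $y=0$, then $\delta_1=\frac1{4n}\sum_{l\ge2}\delta_l$, so $\delta_1^2\le S/(16n)$ and the first term is at least $-QS/(4M)$. In both cases

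$$\lambda\cdot(b_v-b_u)\ge\frac Q{4M}=\frac{4nL}M\ge|\lambda_1|L.$$

Thus $\lambda\cdot x$ is at least as large at every point of $I_v$ as at any point of $I_u$.

Consider the halfspace $\lambda\cdot x\ge\lambda\cdot(b_u+\theta_ue_1)$. It contains all these segments $I_v$. It meets $I_u$ exactly in $I^y_u$, because $\lambda_1$ is positive for $y=1$ and negative for $y=0$. It therefore contains $P^y_c$, which proves the lemma. $\square$

**Theorem 10.** *Let $k\ge8n$ and $d\ge2k^3$. There is a fixed pool of $k$ experts for which every deterministic learner can be forced to make*

$$\lfloor k/(8n)\rfloor^n\,\lfloor\log(d/k^3)\rfloor$$

*mistakes, although some solid covering has incompetence zero. The sets $C_i$ can be taken to cover all of $\mathbb R^n$. A randomized learner can be forced to make half as many mistakes in expectation.*

**Proof:** Fix the thresholds. Choose $0<\varepsilon<1$ smaller than every nonzero distance between a test point and a set $P^y_c$. For each $y$ and each value $c$ taken by $a^y\cdot u$, we have an expert whose region is the closed $\varepsilon$-neighborhood of $P^y_c$. This expert predicts $y$ on all test points and 0 elsewhere. There are at most $5nm$ such experts for $y=0$ and at most $nm$ for $y=1$.

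The remaining regions are slabs. Remove from the first coordinate axis the $m$ open intervals $(g(j),g(j)+L)$. Remove from each other axis the $m$ open intervals $(g(j)-\varepsilon/n,\ g(j)+\varepsilon/n)$. Each closed interval $J$ that remains on axis $l$ gives a region $\{x:x_l\in J\}$, whose expert always predicts 0. There are $n(m+1)\le2nm$ slabs, and none contains a test point. We have used at most $8nm\le k$ experts. Any others predict 0 and get the empty region.

A point in no slab is within $\varepsilon$ of some $I_u=I_u^0\cup I_u^1$. The regions therefore cover $\mathbb R^n$.

Let $f$ equal $y$ on the test points of each $I^y_u$, and 0 on the rest of $\mathcal X$. Away from the test points, every expert agrees with $f$. By Lemma 9 and the choice of $\varepsilon$, every expert also agrees with $f$ on the test points in its region. The incompetence is thus zero.

The experts' predictions do not depend on the thresholds, and the $m^n$ thresholds can be chosen independently. On each segment in turn, the adversary presents the test point that bisects the remaining thresholds and contradicts the learner. This forces $\log L$ mistakes per segment. Against a randomized learner, it chooses the thresholds uniformly at random, so that each label in this search is a fair coin. $\square$

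With $k=16n$ and $d=2k^3$ the bound is $2^n$. No learner, efficient or not, has a mistake bound polynomial in $n$, $k$ and $\log d$ together.

Return now to fixed $n$. An adversary can also force $\eta$ mistakes by giving the whole box to one expert and labeling $\eta$ instances adversarially. Since $\beta=1$ for $n\le3$, Theorems 8 and 10 give the following.

**Corollary 11.** *Fix $n$, and let $k\ge8n$, $d\ge k^4$ and $\eta\le d^n$. The optimal mistake bound for solid coverings of incompetence at most $\eta$ is*

$$\Theta(\eta+k^n\log d).$$

*The efficient learner of Section 2 attains it whenever $\eta=O(\log d)$, and for every $\eta$ when $n\le3$.* $\square$

It also follows that the order $k^n$ in Lemma 7 is optimal. With $o(k^n)$ simplices, Lemma 3 would contradict Theorem 10.

## 5 Learning the Competency Structure of Convex Sets

On a line, overlapping intervals can be trimmed until they are disjoint, so the competency class and the competency structure are equivalent [HKP97]. We now show that in higher dimensions overlap makes learning strictly harder.

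**Lemma 12.** *Let $A,B\subseteq\mathbb R^n$ be compact convex sets with no common integer point. Then some decision tree with $O(1)$ halfspace tests outputs 0 on $A\cap\mathbb Z^n$ and 1 on $B\cap\mathbb Z^n$.*

**Proof:** We use induction on $n$, the case $n=0$ being trivial. If $A\cap B$ is empty, one test suffices. Otherwise flatness gives a nonzero integer vector $a$ and integers $p<q$, with $q-p=O(1)$, such that $p<a\cdot x<q$ on $A\cap B$.

Within each of the halfspaces $a\cdot x\le p$ and $a\cdot x\ge q$, the two sets are disjoint and one test separates them. The other integer points lie on $O(1)$ hyperplanes on which $a\cdot x$ is constant. The tree determines which of these cases holds, and on each hyperplane it uses the induction hypothesis. $\square$

**Theorem 13.** *If some partition of $\mathcal X$ into $k$ convex sets has incompetence at most $\eta$, then a learner with unrestricted running time can make $O(\eta+k^2\log d)$ mistakes.*

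**Proof:** For $i\ne j$, the hulls of $c_i$ and $c_j$ have no common integer point, so Lemma 12 gives a tree that decides between them. These $\binom k2$ trees determine the partition, since a point lies in $c_i$ exactly when $i$ wins all its comparisons.

Halfspaces cut out $d^{O(1)}$ subsets of $\mathcal X$, so each tree computes one of $d^{O(1)}$ functions on $\mathcal X$. There are thus $d^{O(k^2)}$ partitions. Run the weighted majority algorithm on the predictors they define. $\square$

For $n\ge3$, $d\ge k^4$ and $\eta=0$, allowing the regions to overlap therefore multiplies the optimal mistake bound by $\Omega(k^{n-2})$.

## 6 Open Problems

Our bounds leave three gaps.

**Problem 14.** We have not determined the exponent for coverings that are not solid. Lemma 5 and weighted majority over vertex lists give $O(\eta+(k\log d)^\alpha\log(kd))$ mistakes, while the lower bound has exponent $n$. Do $O(\eta)+k^n(\log d)^{O(1)}$ mistakes always suffice? In the plane the exponent lies between 2 and 3.

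**Problem 15.** For $n\ge4$, can the bound of Corollary 11 be attained efficiently for every $\eta$? It would be enough to choose the simplices in Lemma 7 so that each point lies in $O(1)$ of those assigned to any one set.

**Problem 16.** Can the bound of Theorem 13 be attained in polynomial time?
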